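# Optimal Strategies and the Exact Logarithmic Rate of Curved Online Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the losses in an online convex game are curved, the minimax regret is of order $\log T$, but its coefficient has been known only for special families of losses. We determine it for general classes of smooth strongly convex losses, under a nondegeneracy condition. The value of the game is $\Lambda\log T+O(\log\log T)$, where $\Lambda$ is the value of a deterministic control problem involving only gradients and Hessians at a single point. The same formula gives the leading term for a broad family of exp-concave games. One strategy, a hedged form of Follow the Leader, attains $\Lambda$ in all of these games without being told the class of losses. The coefficient is not in general the one suggested by statistical theory. An adversary that cycles through several distributions can do better than every i.i.d. adversary by a factor proportional to the dimension.

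## 1 Introduction

A regret bound tells a learner how much it might lose by not knowing the future. It is harder to say how much the learner must lose in the particular problem that it faces.

To make the question precise, fix a convex set $X\subset\mathbb R^n$ and a class $\mathcal F$ of convex functions. In round $t$ a Player picks $x_t\in X$, and an Adversary answers with $f_t\in\mathcal F$. After $T$ rounds the regret is
$$R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in X}\sum_{t=1}^T f_t(x).$$
The *value* $V_T$ is the regret when both sides play optimally.

Abernethy, Bartlett, Rakhlin and Tewari [2] solved a game in which the Adversary is limited only by a bound $G$ on gradients and a lower bound $\sigma$ on curvature. Its value is asymptotic to $\frac{G^2}{2\sigma}\log T$, and Follow the Leader is optimal. They pointed out that regression and portfolio selection behave differently, since there the coefficient of $\log T$ grows with $n$. Each of these results has its own proof, and none of them says what the coefficient is for a general pair $(X,\mathcal F)$.

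Statistics suggests an answer. Suppose the losses are i.i.d., with mean Hessian $A$ and gradient covariance $S$ at the optimum. The classical excess loss in round $t$ is then about $\operatorname{tr}(A^{-1}S)/2t$. One might therefore expect the coefficient to be the largest value $\kappa$ of $\frac12\operatorname{tr}(A^{-1}S)$ over distributions on $\mathcal F$. This turns out to be false. The Adversary also controls the order in which curvature accumulates, and the order affects the leading term.

Our main results are the following.

- We define a rate $\Lambda$ by a deterministic one-player problem with no horizon, and prove that $V_T=\Lambda\log T+O(\log\log T)$ for strongly convex games. The formula includes the effect of the boundary of $X$.
- We prove that $V_T=(\Lambda+o(1))\log T$ for a family of exp-concave games, in which Hessians may be singular and $X$ is any convex body.
- We give strategies for both sides. The Player's strategy is the same for every class, and it never computes $\Lambda$.
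- We show that $\kappa\le\Lambda\le n\kappa$, and that $\Lambda/\kappa$ can exceed any number below $n/2$, already with $2n$ quadratic losses.
- We show that the nondegeneracy condition can be dropped for generic smooth strongly convex classes, at the price of an $o(\log T)$ error.

These statements concern a fixed game as $T\to\infty$. Constants in $O(\cdot)$ may depend on the game, including its dimension.

## 2 Curved Games

Throughout, $X$ is compact and convex with nonempty interior, and all functions are defined on a bounded open convex set $\Omega\supset X$. We write $|v|$ for the Euclidean norm, $|v|_A^2=v^\top Av$, and $\|A\|$ for the operator norm.

> **The game $\mathcal G(X,\mathcal F)$.** For $t=1,\dots,T$, the Player chooses $x_t\in X$, and then the Adversary reveals $f_t\in\mathcal F$. The value is
> $$V_T=\inf_{x_1}\sup_{f_1}\cdots\inf_{x_T}\sup_{f_T}R_T.$$

A function is $\alpha$-*exp-concave* if $\alpha\nabla f\nabla f^\top\preceq\nabla^2f$ on $X$. We use two known upper bounds for such losses.

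- **Exponential weights [3, Section 3.3].** Given two strategies, the average of their predictions with weights proportional to $\exp(-\alpha\cdot\text{past loss})$ has total loss at most $(\log 2)/\alpha$ above that of the better one.
- **Hazan and Seshadhri [10], with the base algorithm of [8].** There is a deterministic strategy whose regret on every interval of rounds in $[1,T]$ is at most $C_0\log T$, for all $T\ge2$. The strategy and $C_0$ depend only on $X$, $\alpha$ and a bound on the gradients.

**Definition 2.1.** A class $\mathcal F$ of convex functions is *smooth* if gradients and Hessians are bounded and Hessians are Lipschitz on $\Omega$, uniformly over $\mathcal F$. It is *steerable* if there is $r>0$ such that, for every $x\in X$, the convex hull of $\{\nabla f(x):f\in\mathcal F\}$ contains the ball of radius $r$ about the origin.

Steerability is our nondegeneracy condition. It says that the Adversary can push the leader in any direction.

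**Definition 2.2.** In a *Strongly Convex Game*, $\mathcal F$ is smooth and steerable, and $\nabla^2f\succeq\sigma\,\mathrm{Id}$ on $X$ for some $\sigma>0$. The domain is $X=\{x\in\Omega:c_j(x)\le0,\ j=1,\dots,m\}$, where the $c_j$ are smooth and convex, and the gradients of the active constraints are linearly independent at each point of $X$.

Balls, ellipsoids, boxes and simplices are all allowed. The losses are $\alpha$-exp-concave with $\alpha=\sigma/\sup|\nabla f|^2$.

**Definition 2.3.** In an *Exp-Concave Game*, $X$ is any convex body, and $\mathcal F$ is smooth, steerable and $\alpha$-exp-concave. In addition:

1. There is $K$ such that $e^{-Kd}\nabla^2f(x)\preceq\nabla^2f(y)\preceq e^{Kd}\nabla^2f(x)$ for all $f\in\mathcal F$ and $x,y\in X$, where $d=|y-x|_{\nabla^2f(x)}$.
2. For all $x\in X$, $v\in\mathbb R^n$ and $\varepsilon>0$, some nonnegative combination of losses has gradient $v$ and Hessian at most $\varepsilon\,\mathrm{Id}$ at $x$.

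An example is vector-valued prediction with losses $\ell(Zx)$. Here $Z$ ranges over a ball of matrices, and $\ell$ ranges over a smooth, uniformly strongly convex class in which some member has $\nabla\ell(0)\ne0$. Condition 2 holds because a matrix of size $s$ contributes gradient of order $s$ and curvature of order $s^2$.

We now define the rate. A *mixture* $\mu$ is a finitely supported nonnegative measure on $\mathcal F$. Its mass is $|\mu|$, and $f_\mu=\int f\,d\mu$. A *distribution* is a mixture of mass one. A mixture is *balanced at $x$* if $x$ minimizes $f_\mu$ over $X$.

A *site* is any point of $X$ in a Strongly Convex Game, and any interior point in an Exp-Concave Game. At a site $x$, let $J(x)$ be the set of active constraints, and let $E_x$ be the orthogonal complement of their gradients. In the interior, $J(x)$ is empty and $E_x=\mathbb R^n$. A mixture balanced at $x$ has unique multipliers $\lambda_j\ge0$ with $\nabla f_\mu(x)+\sum_{j\in J(x)}\lambda_j\nabla c_j(x)=0$. We associate with it two quadratic forms on $E_x$, both linear in $\mu$:
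$$A_x(\mu)=\Big(\nabla^2f_\mu(x)+\sum_{j\in J(x)}\lambda_j\nabla^2c_j(x)\Big)\Big|_{E_x},\qquad S_x(\mu)=\Big(\int\nabla f(x)\nabla f(x)^\top d\mu\Big)\Big|_{E_x}.$$

**Definition 2.4.** A *schedule* is a finite sequence $\mu_1,\dots,\mu_N$ of mixtures, all balanced at the same site $x$. Its *gain* and *growth* are
$$\Gamma=\frac12\sum_{k=1}^N\operatorname{tr}\Big[\Big(\mathrm{Id}+\sum_{i\le k}A_x(\mu_i)\Big)^{-1}S_x(\mu_k)\Big],\qquad M=\Big\|\mathrm{Id}+\sum_{k=1}^NA_x(\mu_k)\Big\|.$$
The *rate* of the game is
$$\Lambda=\sup\frac{\Gamma}{\log M},$$
where the supremum is over all schedules with $M>1$.

We have $S_x\preceq A_x/\alpha$. Also $\operatorname{tr}((H+A)^{-1}A)\le\log\det(H+A)-\log\det H$ for $H\succ0$ and $A\succeq0$. It follows that
$$\Gamma\le\frac n{2\alpha}\log M.\tag{1}$$
Thus $\Lambda$ is finite, and $\Gamma\le\Lambda\log M$ for every schedule. When $E_x=\{0\}$ we set $\Gamma=0$ and $M=1$.

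Every site has a balanced mixture with $A_x\succ0$. Indeed, a sum of $2n$ distributions with mean gradients $\pm re_i$ is balanced and has $S_x\succ0$.

**Theorem 2.1.** *In every Strongly Convex Game,*
$$V_T=\Lambda\log T+O(\log\log T).$$
*In every Exp-Concave Game, $V_T=(\Lambda+o(1))\log T$. In both cases the Hedged Leader strategy of Section 4.2 guarantees $R_T\le\Lambda\log T+O(\log\log T)$.*

The proof occupies Sections 4–6 and uses two preliminary lemmas. Call two distributions $\varepsilon$-*close* if they can be coupled so that
$$\mathbb E\sup_\Omega\big(|\nabla f-\nabla f'|+\|\nabla^2f-\nabla^2f'\|\big)\le\varepsilon.$$

**Lemma 2.1.** *There is $\varepsilon_0>0$ with the following property. If $P$ is a distribution and $-\nabla f_P(y)$ is within $\varepsilon\le\varepsilon_0$ of the normal cone of $X$ at $y$, then some distribution balanced at $y$ is $O(\varepsilon)$-close to $P$.*

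*Proof.* Take $|v|\le\varepsilon$ such that $-\nabla f_P(y)-v$ lies in the normal cone. If $v\neq0$, choose a distribution $Q$ with $\nabla f_Q(y)=rv/|v|$, and normalize $P+(|v|/r)Q$. ∎

The second lemma is proved in the Appendix.

**Lemma 2.2.** *Let $X$ be as in Definition 2.2. The following hold uniformly over $x\in X$ and all sufficiently small $\rho,\delta>0$.*

1. *If $\lambda$ is supported on $\{j:c_j(x)\ge-\rho\}$, then $|\lambda|=O(|\sum_j\lambda_j\nabla c_j(x)|)$.*
2. *If $J\subseteq\{j:c_j(x)\ge-\rho\}$, there is $x'\in X$ with $|x'-x|=O(\rho)$ and $J(x')=J$, such that $c_j(x')\le-\rho$ for $j\notin J$.*
3. *There is a map $\varphi$ from a ball of fixed radius about $0$ in $E_x$ into $\Omega$, with $\varphi(\xi)=x+\xi+O(|\xi|^2)$ and $c_j\circ\varphi=0$ for $j\in J(x)$. Its first two derivatives are bounded and Lipschitz. It maps some ball of radius $2\delta$, centered within $O(\delta)$ of $0$, into $X$.*

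## 3 Previous Work

The closest results are exact solutions of particular quadratic games. In [2] the gradient is constrained at the Player's own point, so the allowed set depends on the play. Here the class is fixed, and Section 8 recovers the coefficient $G^2/2\sigma$ in that model. Takimoto and Warmuth [16] solved the game with losses $\frac12|x-y|^2$, $|y|\le1$. Its value is $\frac12(\log T-\log\log T)+o(1)$, so its second term has the order of our error term. Koolen, Malek and Bartlett [12] treated a fixed Mahalanobis loss on the ball and the simplex. In these quadratic games the Adversary has no choice of Hessian. Charikar, Pabbaraju and Tewari [4] determined the value for a prescribed sequence of scalar curvatures, up to a constant factor.

Coefficients proportional to the dimension are known for logarithmic loss [14], portfolios [13] and linear regression [17]. Yamanishi [18] obtained them for parametric hypothesis classes under more general losses. Except for portfolios, these results allow predictions outside the comparison class. For i.i.d. data and one-parameter exponential families, Grünwald and de Rooij [6] showed that Follow the Leader has coefficient $S/2A$. Grünwald and Kotłowski [7] gave a matching lower bound for predictors inside the model.

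For general games, Abernethy, Agarwal, Bartlett and Rakhlin [1] expressed $V_T$ as a supremum over all joint laws of $f_1,\dots,f_T$. They were motivated in part by Vovk's observation [17] that adversarial bounds are often barely worse than stochastic ones. Theorem 2.1 evaluates their supremum to first order for curved games, and Section 7 shows how far the observation can fail.

Several ingredients below have precedents. Our Adversary extends the shrinkage process used for square loss in [1], which follows [16]. Combining Follow the Leader with a safe strategy is familiar from work on easy data [5]. The effect of boundary curvature on the leader was studied in [11]. Condition 2 of Definition 2.3 abstracts the use of short feature vectors in [9].

## 4 The Strategies

### 4.1 The Randomized Lower Bound

**Theorem 4.1.** *In a Strongly Convex Game, $V_T\ge\Lambda\log T-O(\log\log T)$. In an Exp-Concave Game, $\liminf V_T/\log T\ge\Lambda$.*

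The Adversary maintains a point that is optimal in expectation in each round, and lets this point follow a martingale. We first analyze this construction for an arbitrary sequence of balanced distributions.

**Lemma 4.1.** *Let $P_1,\dots,P_T$ be distributions balanced at a site $x$. Suppose that $H_t=\sum_{s\le t}A_x(P_s)\succeq ct\,\mathrm{Id}$ for all $t$, where $c>0$. Then*
$$V_T\ge\frac12\sum_{t=1}^T\operatorname{tr}\big(H_t^{-1}S_x(P_t)\big)-O(\log\log T).$$
*The constant depends only on the game and $c$, and also on $x$ in an Exp-Concave Game.*

*Proof.* Let $T$ be large, and put $\delta=1/\log T$ and $t_0=\lceil\log^3T\rceil$. Take the map $\varphi$ of Lemma 2.2(3), and let $U$ be the ball of radius $2\delta$ given there, with center $\xi_1$. In an Exp-Concave Game, take $\varphi(\xi)=x+\xi$ and $\xi_1=0$.

In round $t$ the Adversary holds a point $\xi_t$ in the interior of $U$. The point $\varphi(\xi_t)$ is within $O(\delta)$ of $x$, and all constraints in $J(x)$ are active there. The multipliers of $P_t$ are bounded, by Lemma 2.2(1). Hence Lemma 2.1 gives a distribution $P_t'$ that is balanced at $\varphi(\xi_t)$ and $O(\delta)$-close to $P_t$. The Adversary draws $f_t\sim P'_t$ and sets
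$$\hat f_t=f_t\circ\varphi,\qquad g_t=\nabla\hat f_t(\xi_t),\qquad d_t=-\chi_tH_t^{-1}g_t,\qquad\xi_{t+1}=\xi_t+d_t.$$
Here $\chi_t$ is the indicator that $t>t_0$ and $|\xi_t-\xi_1|<\delta$. Since $|d_t|=O(\chi_t/t)<\delta$, the process stays in the interior of $U$.

Write $\mathbb E_t$ for expectation given the rounds before $t$. The point $\xi_t$ minimizes $\mathbb E_t\hat f_t$ over $U$, so $\mathbb E_tg_t=0$ and $(\xi_t)$ is a martingale. It freezes if it reaches distance $\delta$ from $\xi_1$. By Chebyshev's inequality, this has probability at most
$$\delta^{-2}\sum_t\mathbb E|d_t|^2=O(\delta^{-2}/t_0)=O(\delta).$$

Whatever the Player does, $\mathbb E_tf_t(x_t)\ge\mathbb E_t\hat f_t(\xi_t)$. Using $\varphi(\xi_{T+1})$ as the comparator, we obtain
$$\mathbb ER_T\ge\sum_t\mathbb E\big[\hat f_t(\xi_t)-\hat f_t(\xi_{T+1})\big].$$
For a suitable constant $C$, the matrix $B_t=\nabla^2\hat f_t(0)+C\delta\,\mathrm{Id}$ dominates $\nabla^2\hat f_t$ on $U$. With $e_t=\sum_{s\ge t}d_s$, Taylor's theorem gives
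$$\hat f_t(\xi_t)-\hat f_t(\xi_{T+1})\ge-g_t^\top e_t-\tfrac12e_t^\top B_te_t.$$
The terms $g_t^\top d_s$ with $s>t$ have mean zero, as do the terms $d_s^\top B_td_{s'}$ with $t\le s<s'$. Summing over $t$ therefore yields
$$\mathbb ER_T\ge\sum_s\mathbb E\Big[-g_s^\top d_s-\tfrac12d_s^\top\Big(\sum_{t\le s}B_t\Big)d_s\Big].\tag{2}$$

We have $f_{P_t}\circ\varphi=(f_{P_t}+\sum_j\lambda_jc_j)\circ\varphi$, and the function in parentheses has zero gradient at $x$. Consequently $\nabla^2(f_{P_t}\circ\varphi)(0)=A_x(P_t)$. Closeness now gives
$$\mathbb E_tB_t=A_x(P_t)+O(\delta),\qquad\mathbb E_tg_tg_t^\top=S_x(P_t)+O(\delta).$$
The differences $B_t-\mathbb E_tB_t$ are bounded martingale increments, so $\mathbb E\|\sum_{t\le s}B_t-H_s\|=O(\delta s+\sqrt s)$. Replacing $\sum_{t\le s}B_t$ by $H_s$ in (2) costs $\sum_sO((\delta s+\sqrt s)/s^2)=O(1)$. What remains is
$$\frac12\sum_s\mathbb E\big[\chi_sg_s^\top H_s^{-1}g_s\big]\ge\frac12\sum_{s>t_0}\Big(\operatorname{tr}\big(H_s^{-1}S_x(P_s)\big)-O(\delta/s)\Big).$$
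The errors sum to $O(1)$, and the first $t_0$ traces sum to $O(\log t_0)$. ∎

*Proof of Theorem 4.1.* Fix a schedule at $x$ with gain $\Gamma$ and growth $M>1$. Write $A_{1:k}=\sum_{i\le k}A_x(\mu_i)$. In an Exp-Concave Game we may assume $A_{1:N}\succ0$. To arrange this, append a small multiple of a balanced mixture with $A_x\succ0$, which changes $\Gamma/\log M$ arbitrarily little.

We repeat the schedule on geometrically growing time scales. Let $b=\sum_k|\mu_k|/(M-1)$. For each $i\in\mathbb Z$, divide the cycle $[M^ib,M^{i+1}b)$ into consecutive phases of lengths $M^i|\mu_k|$. Set $P(t)=\mu_k/|\mu_k|$ during phase $k$, and define
$$H(t)=\int_0^tA_x(P(s))\,ds,\qquad p(t)=\tfrac12\operatorname{tr}\big(H(t)^{-1}S_x(P(t))\big).$$
Then $H(t)\succeq ct\,\mathrm{Id}$ for some $c>0$. In a Strongly Convex Game we can take $c=\sigma$.

At the start of cycle $i$, we have $H=M^iA_{1:N}/(M-1)\preceq M^i\,\mathrm{Id}$. During phase $k$, therefore, $H(t)\preceq M^i(\mathrm{Id}+A_{1:k})$. It follows that $p$ integrates to at least $\Gamma$ over each cycle.

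The function $tp(t)$ is periodic in $\log t$ with period $\log M$. Averaging over $\log a\in[0,\log M]$ shows that, for some $a$,
$$\int_a^{aT}p(t)\,dt\ge\frac{\Gamma}{\log M}\log T.$$
Put $P_t=\int_{t-1}^tP(as)\,ds$. These distributions are balanced at $x$, and $H_t=H(at)/a\succeq ct\,\mathrm{Id}$. For $t\ge2$ and $s\in[t-1,t]$, we have $\|aH(as)^{-1}-H_t^{-1}\|=O(t^{-2})$. Hence
$$\frac12\sum_{t\le T}\operatorname{tr}\big(H_t^{-1}S_x(P_t)\big)\ge\frac\Gamma{\log M}\log T-O(1).$$
Now apply Lemma 4.1. In a Strongly Convex Game no constant depends on the schedule, so we may take the supremum over schedules at fixed $T$. In an Exp-Concave Game, we first let $T\to\infty$. ∎

This Adversary never looks at the Player's moves, so the lower bound also holds for the expected regret of randomized Players.

### 4.2 The Hedged Leader

Let $F_t(x)=\frac12|x|^2+\sum_{s\le t}f_s(x)$, and let the *leader* $y_t$ be its minimizer over $X$.

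> **Hedged Leader.** In round $t$, play the exponentially weighted average of two predictions: the leader $y_{t-1}$, and the prediction of the Hazan–Seshadhri strategy.

The second strategy has a poor constant. Its purpose is to dispose of sequences on which the optimum moves.

Set $L=3C_0\log T$, and write $f_I=\sum_{t\in I}f_t$. Call $u\in X$ *steady* if
$$f_I(u)\le\min_Xf_I+L\qquad\text{for every interval }I\subseteq[1,T].$$
Finally, let $\Delta_t=F_t(y_{t-1})-F_t(y_t)$.

**Lemma 4.2.** *The regret of Hedged Leader against a point $u$ is at most $O(1)$ if $u$ is not steady. It is at most $\sum_t\Delta_t+O(1)$ in all cases.*

*Proof.* Suppose that steadiness fails on $I$. Apply the interval guarantee to the rounds before $I$, in $I$, and after $I$. The three regrets total at most $L$, while the best point for $I$ beats $u$ there by more than $L$. So the second strategy has total loss at most that of $u$.

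For the first strategy, telescoping gives
$$\sum_tf_t(y_{t-1})=\sum_t\Delta_t+F_T(y_T)-F_0(y_0)\le\sum_t\Delta_t+\sum_tf_t(u)+O(1).$$
Averaging the two strategies costs at most $(\log2)/\alpha$. ∎

It remains to bound $\sum_t\Delta_t$ when a steady point exists.

## 5 The Strongly Convex Game

**Theorem 5.1.** *In a Strongly Convex Game, if some $u\in X$ is steady, then $\sum_t\Delta_t\le\Lambda\log T+O(\log\log T)$.*

We cut the sequence into $O(\log\log T)$ stretches and convert each stretch into a schedule. The main difficulty is that the leader may move between faces of $X$.

Assume that $T$ is large. Strong convexity gives $|y_t-y_{t-1}|=O(1/t)$ and $\Delta_t=O(1/t)$. The first $\lceil L^{16}\rceil$ rounds thus contribute $O(\log\log T)$. Cover the remaining rounds by $O(\log\log T)$ consecutive *epochs* $(\tau,\tau']$ with $\tau\ge L^{16}$ and $\tau'\le\tau^{17/16}$.

Fix an epoch, and put
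$$\rho=\tau^{-1/3},\qquad w=\lceil\tau^{3/4}\rceil,\qquad\text{so that }\tau'\rho\le w.$$
Divide the epoch into consecutive *blocks* of $w$ rounds, and a remainder.

Let $z_I$ minimize $f_I$ over $X$, where $I$ is a block. Steadiness and strong convexity give
$$|z_I-u|=O(\sqrt{L/w})=O(\tau^{-11/32})=o(\rho).$$
In the same way, $|y_t-u|=O(\sqrt{L/t})=o(\rho)$ for $t\ge\tau$. Every constraint active at one of these points therefore satisfies $c_j(u)\ge-\rho$.

Let $\lambda^I\ge0$ be the multiplier vector of $f_I$ at $z_I$, and let $\lambda(t)\ge0$ be that of $F_t$ at $y_t$. By Lemma 2.2(1), $|\lambda^I|=O(w)$ and $|\lambda(t)|=O(t)$. Moving the optimality conditions to $u$ gives
$$\nabla f_I(u)+\sum_j\lambda^I_j\nabla c_j(u)=O(w\rho),\qquad\nabla F_t(u)+\sum_j\lambda_j(t)\nabla c_j(u)=O(t\rho).\tag{3}$$
Take the difference of the second relation at times $t$ and $s$, and subtract the first relation for each block in between. Lemma 2.2(1) then yields
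$$\lambda(t)-\lambda(s)=\sum_{I\subseteq(s,t]}\lambda^I+O(w),\qquad\tau\le s\le t\le\tau'.\tag{4}$$
In particular, the multipliers are nearly nondecreasing.

**Lemma 5.1.** *The times $\tau,\dots,\tau'$ can be split into at most $m+1$ stretches $[a,b]$, each with a set $J$ of constraints, such that*

- *$c_j(y_t)=0$ for all $j\in J$ and $t\in[a,b]$;*
- *$\sum_{I\subseteq(a,b]}\lambda^I_j=O(w)$ for all $j\notin J$.*

*Proof.* Let $C_1w$ bound the error in (4). Declare $j$ *locked* from the first time in $[\tau,\tau']$ at which $\lambda_j(t)>C_1w$. By (4), its multiplier stays positive for the rest of the epoch, so the constraint stays active. The locked set only grows. Take the stretches on which it equals a fixed set $J$. If $j\notin J$, then $\lambda_j(b)\le C_1w$ and $\lambda_j(a)\ge0$, and (4) gives the second claim. ∎

Fix a stretch. By Lemma 2.2(2), there is a site $x$ with $J(x)=J$ and $|x-u|=O(\rho)$. Let $\gamma_t$ be the projection of $\nabla f_t(x)$ onto $E_x$, and define
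$$\mathcal L_t=F_{t-1}+\sum_j\lambda_j(t-1)c_j,\qquad Q_t=\nabla^2\mathcal L_t(x)\big|_{E_x}.$$

**Lemma 5.2.** *For $a<t\le b$, we have $\Delta_t\le\frac12\gamma_t^\top Q_t^{-1}\gamma_t+O(\rho/t)$.*

*Proof.* Let $h=y_t-y_{t-1}$. The function $\mathcal L_t$ is at most $F_{t-1}$ on $X$. At $y_{t-1}$ it equals $F_{t-1}$ and has zero gradient. Its Hessian is $O(t)$-Lipschitz, and both leaders are within $O(\rho)$ of $x$. Since $|h|=O(1/t)$,
$$\begin{aligned}\Delta_t&\le f_t(y_{t-1})-f_t(y_t)+\mathcal L_t(y_{t-1})-\mathcal L_t(y_t)\\&\le-\nabla f_t(x)^\top h-\tfrac12h^\top\nabla^2\mathcal L_t(x)h+O(\rho/t).\end{aligned}$$
For $j\in J$, the constraint $c_j$ vanishes at both leaders, so $\nabla c_j(x)^\top h=O(\rho/t)$. By Lemma 2.2(1), $h$ is within $O(\rho/t)$ of $E_x$. Replacing $h$ by its projection changes the bound by $O(\rho/t)$. Maximizing over $E_x$ finishes the proof. ∎

**Lemma 5.3.** *On each stretch, $\sum_{a<t\le b}\Delta_t\le\Lambda\log(b/a)+O(1)$.*

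*Proof.* Rounds outside complete blocks contribute $O(w/\tau)$. The errors in Lemma 5.2 contribute $O(\rho\log\tau)$. Both are $O(1)$.

For a block $I\subseteq(a,b]$, put $\varepsilon_I=\rho+\sum_{j\notin J}\lambda_j^I/w$. Lemma 5.1 and the inequality $\tau'\rho\le w$ give $\sum_I\varepsilon_I=O(1)$. By (3),
$$-\frac1w\nabla f_I(x)=\sum_{j\in J}\frac{\lambda_j^I}w\nabla c_j(x)+O(\varepsilon_I).$$
Apply Lemma 2.1 to the empirical distribution of the block, and multiply the result by $w$. This gives a mixture $\mu_I$ balanced at $x$. Its multipliers are $\lambda_j^I+O(w\varepsilon_I)$, by Lemma 2.2(1). Thus
$$\begin{aligned}A_x(\mu_I)&=\Big(\nabla^2f_I(x)+\sum_{j\in J}\lambda_j^I\nabla^2c_j(x)\Big)\Big|_{E_x}+O(w\varepsilon_I),\\ S_x(\mu_I)&=\sum_{t\in I}\gamma_t\gamma_t^\top+O(w\varepsilon_I).\end{aligned}\tag{5}$$
If $\varepsilon_I$ is too large for Lemma 2.1 to apply, take $\mu_I=0$. Then (5) still holds, because all its terms are $O(w)$.

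Let $B_I=\sigma a\,\mathrm{Id}+\sum_{I'\le I}A_x(\mu_{I'})$, where the sum runs over the blocks of the stretch up to and including $I$. We have $\nabla^2F_a\succeq\sigma a\,\mathrm{Id}$ and $\nabla^2c_j\succeq0$. Together with (4) and (5), this shows that for $t\in I$,
$$Q_t\succeq B_I-O(w)\,\mathrm{Id}\succeq\big(1-O(\tau^{-1/4})\big)B_I.$$
Consequently
$$\frac12\sum_I\sum_{t\in I}\gamma_t^\top Q_t^{-1}\gamma_t\le\big(1+O(\tau^{-1/4})\big)\,\frac12\sum_I\operatorname{tr}\big(B_I^{-1}S_x(\mu_I)\big)+O(w/\tau).$$
The quantity $\frac12\sum_I\operatorname{tr}(B_I^{-1}S_x(\mu_I))$ is exactly the gain of the schedule $(\mu_I/(\sigma a))_I$. That schedule has growth $O(b/a)$, so its gain is at most $\Lambda\log(b/a)+O(1)$. The factor in front adds $O(\tau^{-1/4}\log\tau)=O(1)$. ∎

*Proof of Theorem 5.1.* There are $O(\log\log T)$ stretches in all, and their values of $\log(b/a)$ sum to at most $\log T$. Each round that joins two stretches contributes $O(1)$. Now sum Lemma 5.3. ∎

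With Theorem 4.1 and Lemma 4.2, this proves Theorem 2.1 for Strongly Convex Games.

## 6 The Exp-Concave Game

When Hessians are singular, the leader need not be near a steady point. It can stray only in directions of small accumulated curvature, and we show that these directions contribute little.

**Theorem 6.1.** *In an Exp-Concave Game, if an interior point $u$ is steady, then $\sum_t\Delta_t\le\Lambda\log T+O(\log\log T)$.*

Again assume that $T$ is large. Write
$$\gamma_t=\nabla f_t(u),\qquad A_t=\nabla^2f_t(u),\qquad H_t=\mathrm{Id}+\sum_{s\le t}A_s.$$
Let $\Pi_t$ project onto the eigenspaces of $H_t$ with eigenvalues at most $L^7$, and put
$$q_t=\operatorname{tr}(H_t^{-1}A_t),\qquad q_t^-=\operatorname{tr}(\Pi_tH_t^{-1}A_t).$$
Then $0\le q_t-q_t^-=O(L^{-7})$.

**Lemma 6.1.** *We have $\sum_tq_t=O(L)$ and $\sum_tq_t^-=O(\log L)$.*

*Proof.* The first sum is at most $\log\det H_T$. For the second, consider
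$$\psi(H)=\log\det H-\log\det(H+L^7\mathrm{Id}).$$
This function is nonpositive. It is concave, being the trace of a concave scalar function of $H$. Its gradient at $H_t$ is $H_t^{-1}-(H_t+L^7\mathrm{Id})^{-1}\succeq\frac12\Pi_tH_t^{-1}$. So $q_t^-\le2(\psi(H_t)-\psi(H_{t-1}))$, and the sum is at most $2n\log(1+L^7)$. ∎

**Lemma 6.2.** *We have $\Delta_t\le\frac12\gamma_t^\top H_t^{-1}\gamma_t+O(q_t^-+q_t/L)$.*

*Proof.* Abbreviate $H=H_t$, $\Pi=\Pi_t$ and $g=\nabla f_t(y_{t-1})$. Condition 1 of Definition 2.3 gives a constant $k\ge1$ with $k^{-1}A_s\preceq\nabla^2f_s\preceq kA_s$ on $X$. By exp-concavity, both $gg^\top$ and $\gamma_t\gamma_t^\top$ are at most $(k/\alpha)A_t$.

Steadiness gives
$$\frac1{2k}|y_t-u|_H^2\le F_t(u)-F_t(y_t)=O(L).$$
The same argument at time $t-1$, with the boundedness of $A_t$ and $X$, gives $|y_{t-1}-u|_H^2=O(L)$.

Expand $F_t$ about $y_{t-1}$, and use $\nabla F_{t-1}(y_{t-1})^\top(y_t-y_{t-1})\ge0$. This gives
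$$\Delta_t\le\tfrac12g^\top Q^{-1}g,\qquad Q=\nabla^2F_t(\zeta),$$
for some $\zeta$ between the two leaders. We first replace $Q$ by $H$, and then $g$ by $\gamma_t$.

Since $\sum_{s\le t}|\zeta-u|^2_{A_s}=O(L)$, only $O(L^3)$ indices $s\le t$ have $|\zeta-u|_{A_s}>1/L$. Let $Y$ be $1-1/k$ times the sum of $A_s$ over those indices. Then
$$Q\succeq e^{-K/L}(H-Y),\qquad H-Y\succeq\mathrm{Id},\qquad H-Y\succeq H/k,\qquad\|Y\|=O(L^3).$$
The matrix
$$W=(H-Y)^{-1}-H^{-1}=H^{-1}\big(Y+Y(H-Y)^{-1}Y\big)H^{-1}$$
therefore satisfies $0\preceq W\preceq kH^{-1}$ and $W\preceq O(L^6)H^{-2}$. Use the first bound on $\Pi g$ and the second on $g-\Pi g$:
$$g^\top Wg\le2|\Pi g|_W^2+2|g-\Pi g|_W^2=O(q_t^-+q_t/L).$$
Hence $g^\top Q^{-1}g\le g^\top H^{-1}g+O(q_t^-+q_t/L)$.

Next, $g-\gamma_t=\bar A(y_{t-1}-u)$ for an averaged Hessian $0\preceq\bar A\preceq kA_t$. With $d=|y_{t-1}-u|_{A_t}$, this gives $(g-\gamma_t)(g-\gamma_t)^\top\preceq k^2d^2A_t$. By Cauchy–Schwarz,
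$$g^\top H^{-1}g=\gamma_t^\top H^{-1}\gamma_t+O(dq_t).$$
We always have $d=O(1)$. Since $A_t\preceq q_tH$, we also have $d^2=O(Lq_t)$. If $q_t\le L^{-3}$, then $d=O(1/L)$. Otherwise $q_t\le2q_t^-$. In either case $dq_t=O(q_t^-+q_t/L)$. ∎

*Proof of Theorem 6.1.* The two lemmas give
$$\sum_t\Delta_t\le\frac12\sum_t\gamma_t^\top H_t^{-1}\gamma_t+O(\log\log T).$$
By condition 2, we can add to the point mass at $f_t$ a mixture with gradient $-\gamma_t$ and Hessian at most $\varepsilon\,\mathrm{Id}$ at $u$. The resulting mixtures $\mu_t$ form a schedule at $u$, with $S_u(\mu_t)\succeq\gamma_t\gamma_t^\top$ and $A_u(\mu_t)\preceq A_t+\varepsilon\,\mathrm{Id}$. Letting $\varepsilon\to0$ in $\Gamma\le\Lambda\log M$, we obtain
$$\frac12\sum_t\gamma_t^\top H_t^{-1}\gamma_t\le\Lambda\log\|H_T\|\le\Lambda\log T+O(1).\qquad∎$$

By continuity, $R_T$ is the supremum of the regret against interior points. Lemma 4.2 and Theorem 4.1 now complete the proof of Theorem 2.1.

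## 7 Stationary Adversaries

Define the *stationary rate*
$$\kappa=\sup\tfrac12\operatorname{tr}\big(A_x(P)^{-1}S_x(P)\big),$$
where the supremum is over sites $x$ and distributions $P$ balanced at $x$ with $A_x(P)\succ0$. This is the statistical coefficient from the Introduction.

**Theorem 7.1.** *In both types of game, $\kappa\le\Lambda\le n\kappa$. Moreover, for every $n$ and $\varepsilon>0$, there is a Strongly Convex Game with $2n$ quadratic losses on a ball such that*
$$\kappa\le\frac12+\varepsilon\qquad\text{and}\qquad\Lambda\ge\frac n4-\varepsilon.$$
*In that game, Follow the Leader has expected regret at most $(\frac12+\varepsilon)(1+\log T)$ against every exchangeable sequence of losses, for every $T$.*

So the statistical formula is correct in dimension one and can fail from dimension three onward. The largest possible gap is of order $n$. Exchangeable sequences include all mixtures of i.i.d. sequences, so lower bounds obtained by placing a prior on i.i.d. sources cannot give the right coefficient in general.

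*Proof.* Repeating $P$ a total of $N$ times gives a schedule with gain $\frac12\operatorname{tr}(A_x(P)^{-1}S_x(P))\log N+O(1)$ and growth $\Theta(N)$. Thus $\kappa\le\Lambda$.

The definition of $\kappa$ implies $S_x(\mu)\preceq2\kappa A_x(\mu)$ whenever $A_x(\mu)\succ0$. This extends to all balanced mixtures, by adding a vanishing multiple of one with $A_x\succ0$. The argument for (1) then gives $\Lambda\le n\kappa$.

For the example, fix $\beta>n$. Let $A_i$ be the diagonal matrix whose $j$th entry is
$$a_{ij}=\begin{cases}\beta&j<i,\\1&j=i,\\1/\beta&j>i.\end{cases}$$
The losses are $f_{i,\pm}(x)=\frac12x^\top A_ix\pm e_i^\top x$. The domain is the ball of radius $\rho$ about the origin, where $\beta\rho\le1/(2\sqrt n)$. For each $x\in X$ and unit vector $v$, some gradient at $x$ has inner product at least $1/\sqrt n-\beta\rho$ with $v$. The class is therefore steerable.

A loss of type $i$ adds noise to coordinate $i$ and heavy curvature to all earlier coordinates. The Adversary should thus use the types in increasing order.

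*The ordered schedule.* At the site $0$, for $i=1,\dots,n$ in turn, use mass $\beta$ divided equally between $f_{i,+}$ and $f_{i,-}$. Cut each phase into small pieces. When phase $i$ starts, the $i$th diagonal entry of the accumulated matrix, including the identity, equals $i$. As the pieces shrink, the gain of that phase tends to $\frac12\log(1+\beta/i)$. The growth is $1+\beta+(n-1)\beta^2$. Hence
$$\Lambda\ge\frac n2\cdot\frac{\log(\beta/n)}{\log((n+1)\beta^2)},$$
which tends to $n/4$ as $\beta\to\infty$.

*Stationary play.* We claim that for all nonnegative weights $p_i$, not all zero,
$$\sum_j\frac{p_j}{\sum_ip_ia_{ij}}\le1.\tag{6}$$
This is a known inequality for reciprocal matrices [15], and it has a short proof. Restrict to the support of $p$. Put $r_{ij}=p_ia_{ij}/p_j$ and $v_j=1/\sum_ir_{ij}$, so that the left side of (6) is $\sum_jv_j$. Since $r_{ij}r_{ji}=1$,
$$\sum_jv_j=\sum_{i,j}v_j^2r_{ij}=\frac12\sum_{i,j}\big(v_j^2r_{ij}+v_i^2r_{ji}\big)\ge\Big(\sum_jv_j\Big)^2,$$
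which proves (6).

Now let $H=\sum_ip_iA_i$ with $\sum_ip_i=t$. Then $H\succeq(t/\beta)\,\mathrm{Id}$, so every gradient $g=\nabla f_{i,\pm}(x)$ with $x\in X$ satisfies
$$g^\top H^{-1}g\le e_i^\top H^{-1}e_i+3\beta^2\rho/t.\tag{7}$$
The left side equals $\max_h(2g^\top h-h^\top Hh)$. It can only decrease if we restrict to $E_x$ or add boundary curvature. So (6) and (7) give $\kappa\le\frac12(1+3\beta^2\rho)$.

Finally, consider Follow the Leader with no regularizer. Let $i_t$ be the type of $f_t$, let $g_t=\nabla f_t(x_t)$, and let $H_t=\sum_{s\le t}A_{i_s}$. Telescoping as in Lemma 4.2 and expanding the quadratics gives $R_T\le\frac12\sum_tg_t^\top H_t^{-1}g_t$. By exchangeability and (6),
$$\mathbb E\,e_{i_t}^\top H_t^{-1}e_{i_t}=\frac1t\,\mathbb E\sum_{s\le t}e_{i_s}^\top H_t^{-1}e_{i_s}\le\frac1t.$$
With (7), this gives $\mathbb ER_T\le\frac12(1+3\beta^2\rho)(1+\log T)$. Choose $\beta$ large and then $\rho$ small. ∎

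## 8 General Games

We now remove steerability for generic strongly convex classes. For $\theta>0$, let
$$\mathcal F^\theta=\{x\mapsto f(x)+v^\top x:\ f\in\mathcal F,\ |v|\le\theta\}.$$
Write $V_T(\theta)$ and $\Lambda(\theta)$ for the value and rate of $\mathcal G(X,\mathcal F^\theta)$, with the rate taken to be zero if no schedule has $M>1$.

**Theorem 8.1.** *Let $X$ be as in Definition 2.2, and let $\mathcal F$ be any nonempty smooth class with $\nabla^2f\succeq\sigma\,\mathrm{Id}$ on $X$. Then*
$$\lim_{T\to\infty}\frac{V_T(\theta)}{\log T}=\Lambda(\theta)$$
*at every continuity point of the nondecreasing function $\Lambda(\cdot)$, and Hedged Leader attains this limit. In particular, this holds for all but countably many $\theta>0$.*

*Proof.* For Strongly Convex Games, Sections 4 and 5 use steerability only through Lemma 2.1. Let $\theta<\theta'$. That lemma holds with $\varepsilon_0=\theta'-\theta$ if the original distribution is on $\mathcal F^\theta$ and the corrected one may be on $\mathcal F^{\theta'}$. We simply add the same linear function to every loss.

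In Section 4.1, the schedule is then taken from $\mathcal F^\theta$, and the Adversary plays from $\mathcal F^{\theta'}$. In Section 5, the losses come from $\mathcal F^\theta$, and the schedules are built in $\mathcal F^{\theta'}$. The same proofs give
$$V_T(\theta')\ge\Lambda(\theta)\log T-O(\log\log T),\qquad V_T(\theta)\le\Lambda(\theta')\log T+O(\log\log T).$$
If $\Lambda(\theta)=0$, the first inequality holds because repeating one loss forces nonnegative regret. Thus every limit point of $V_T(\theta)/\log T$ lies between the left and right limits of $\Lambda$ at $\theta$. ∎

For example, take the losses $\frac\sigma2|x|^2+v^\top x$ with $|v|\le G$, and let $X$ contain the origin in its interior. Under a balanced distribution, the gradient projected onto $E_x$ has mean zero. Hence $\operatorname{tr}S_x(\mu)\le G^2|\mu|$, while $A_x(\mu)\succeq\sigma|\mu|\,\mathrm{Id}$. This gives $\Lambda\le G^2/2\sigma$, and repeating the uniform distribution on $v=\pm Ge_1$ at the origin gives equality. The rate is continuous in $G$, so Theorem 8.1 applies for every $G$. This is the coefficient found in [2] and [16].

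Two cases remain open: the exceptional values of $\theta$ in Theorem 8.1, and exp-concave classes that have singular Hessians and fail the conditions of Definition 2.3.

## A Appendix

*Proof of Lemma 2.2.*

(1) Suppose that no threshold and constant work. Then there are points $x_k\in X$ and unit vectors $\lambda^k$, supported on $\{j:c_j(x_k)\ge-1/k\}$, with $\sum_j\lambda_j^k\nabla c_j(x_k)\to0$. A convergent subsequence gives a linear dependence among active gradients at a point of $X$, which is a contradiction. Let $\rho_1$ be a threshold for which (1) holds.

(2) Let $J^+=\{j:c_j(x)\ge-\rho_1\}$. By (1), the derivative at $x$ of the map $(c_j)_{j\in J^+}$ has a uniformly bounded right inverse. This derivative is Lipschitz, and $X$ has positive distance from the complement of $\Omega$. By the inverse function theorem, every sufficiently small change of size $s$ in the values of these constraints is realized by moving $x$ a distance $O(s)$, uniformly in $x$.

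Change $c_j$ to $0$ for $j\in J$, and to $c_j(x)-\rho$ for $j\in J^+\setminus J$. This moves $x$ by $O(\rho)$. The constraints outside $J^+$ stay below $-\rho_1+O(\rho)$, which is at most $-\rho$ for small $\rho$.

(3) The derivative at $x$ of $(c_j)_{j\in J(x)}$ is invertible on $E_x^\perp$, with uniformly bounded inverse. By the implicit function theorem, in a neighborhood of $x$ of uniform size the common zero set of these constraints is a graph
$$\varphi(\xi)=x+\xi+\omega(\xi),\qquad\omega(\xi)\in E_x^\perp,\qquad\omega(0)=0,\qquad D\omega(0)=0.$$
Differentiating $c_j\circ\varphi=0$ twice shows that the first two derivatives of $\varphi$ are uniformly bounded and Lipschitz.

Let $C>0$ be a common Lipschitz constant for all the functions $c_j\circ\varphi$. Apply (2) with $J=J(x)$ and $\rho=2C\delta$. The resulting point is $\varphi(\xi_1)$ for some $|\xi_1|=O(\delta)$. Every constraint is then nonpositive on the image of the ball of radius $2\delta$ about $\xi_1$. ∎
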